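# Learning in Real-Time Search Is Reversible: The Average Cost of the First Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

The LRTS agent of Bulitko and Lee keeps a stack so that it can undo its moves. We ask whether it could also undo its learning. With a lookahead of one, no backtracking and almost any consistent heuristic, it can: a local rule recovers the whole trial from the learned table. We use this fact to determine the average cost of the first trial. First, we bound the learning in each state by the random fluctuation of the initial heuristic. Second, we deduce that on every unit-cost undirected space with $n$ non-goal states and depth $D$, LRTA* with a uniformly random consistent heuristic makes at most $D+2n\sqrt D$ moves on average. The worst-case bound has order $nD$. The new order is tight, and the bound also holds among the heuristics that dominate a given one. Third, we treat the zero heuristic with independent exponential action costs. The expected cost is $O(n^{3/2})$ on every graph and $O(n\sqrt{\log n})$ on square grids. Finally, we show that backtracking forfeits these savings, and we locate the learning quota at which this happens in a corridor.

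## 1. Motivation

Consider the first message sent through a newly deployed sensor network. No node knows where the hub is, so the message wanders while the nodes correct their distance estimates. Bulitko and Lee (2006, Table 13) measured this trip for their LRTS algorithm on networks of 800 nodes. It took 549 hops on average without backtracking, and 6117 hops when the message backtracked after every update.

Existing theory gives no reason to expect the first number to be so small. It allows every heuristic value to rise to the true distance before the goal is found. A better bound must explain why an agent can arrive having learned very little.

We approach this through the stack that LRTS uses for backtracking, and ask two questions:

1. Does the learned heuristic already determine the stack, so that both the moves and the learning can be undone?
2. What does the first trial cost on a typical input, and how does this depend on the learning quota?

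The answer to the first question is yes, and it leads to an answer to the second. After reviewing earlier work, we define the setting and trace a small example. We then state the results without backtracking and with it. Appendix A contains the pseudocode and Appendix B the proofs.

## 2. Related Work

LRTA* is due to Korf (1990), and its backtracking variant SLA* to Shue and Zamani (1993). LRTS contains both. With unit costs, the first trial of LRTA* takes $O(nD)\subseteq O(n^2)$ moves, and the quadratic order is attained (Ishida & Korf, 1991; Koenig & Simmons, 1996). Sturtevant and Bulitko (2016) give conditions under which the number of moves must grow faster than the number of states. Bulitko and Bulitko (2009) bound the cost of the final stack in terms of the quota. Sigmundarson and Björnsson (2006) study backtracking experimentally. We know of no average-case bound for general graphs that improves on the worst-case order.

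Several of our tools come from other fields.

- Raising one coordinate until it meets a constraint, and then passing the motion on, is the volume-preserving mechanism of event-chain Monte Carlo (Bernard, Krauth, & Wilson, 2009). Its combinatorial form resembles Schützenberger's (1972) promotion.
- Event chains are related to self-repelling walks (Maggs, 2023). For such walks, stationary measures (Horváth, Tóth, & Vető, 2012) and relaxation bounds on a cycle (Eberle & Lörler, 2025) are known. Our lower bounds adapt Tóth's (1995) method of reading local times from left to right.
- Our concentration lemma follows the martingale argument of Cohn, Elkies, and Propp (1996) for height functions.

What we add is the observation that LRTA* is such a system, and an inequality (Theorem 6.2) that bounds its cost from a fixed start state without assuming stationarity.

## 3. Problem Formulation

**Definition 3.1** A *search space* is a finite connected simple graph on a set $S$ of states, with a nonempty goal set $S_g$ and a start state $s_0\notin S_g$. Each edge $\{x,y\}$ gives two actions, with positive and possibly different costs $c(x,y)$ and $c(y,x)$. We put $V=S\setminus S_g$ and $n=|V|$. The cheapest cost from $x$ to $y$ is $\mathrm{dist}(x,y)$, and to a goal it is $h^*(x)$. The *depth* $D$ is the largest number of actions that any state needs to reach a goal.

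**Definition 3.2** A *heuristic* is a vector $h\in\mathbb R^V$, extended by zero on $S_g$. The *slack* of action $(x,y)$ is $c(x,y)+h(y)-h(x)$. A heuristic is *consistent* if no slack is negative. The consistent heuristics form a bounded polytope $K$ with $0$ in its interior. Its largest element is $h^*$, so all of them are admissible.

**Definition 3.3** We study LRTS with lookahead $d=1$, weight $\gamma=1$, quota $T\in[0,\infty]$ and initial heuristic $h_0\in K$ (Figure 1). In state $x$, the agent raises $h(x)$ until an action out of $x$ has zero slack. It takes that action unless the quota has been exceeded, in which case it backtracks. Updates preserve consistency. The case $T=\infty$ is LRTA*, and $T=0$ is SLA*.

For the first trial of LRTA*, let $x_k$ be the state after $k$ moves and $h_k$ the heuristic on arrival there. We use three measures:

**first-trial cost** $\mathrm{cost}(T)$ is the total cost of all actions on the first trial with quota $T$, including backtracking;

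**learning in a state** $\Delta(v)$ is the increase of $h(v)$ during the first trial of LRTA*;

**total learning** is $\Lambda=\sum_{v\in V}\Delta(v)$.

The update in $x_k$ has size $c(x_k,x_{k+1})+h_{k+1}(x_{k+1})-h_k(x_k)$. Summing over $k$ shows that the trial ends, because $K$ is bounded. It also gives the standard identity
$$\mathrm{cost}(\infty)=h_0(s_0)+\Lambda. \tag{3.1}$$

## 4. Input Distributions

**Random heuristic.** The search space is arbitrary. Fix a *floor* $\underline h:V\to\mathbb R\cup\{-\infty\}$ with $\underline h<h^*$ on $V$, and draw $h_0$ uniformly from $\{h\in K:h\ge\underline h\}$. This set has positive volume, since it contains a neighborhood of $(1-\epsilon)h^*$ for small $\epsilon>0$. The floor $0$ gives all nonnegative consistent heuristics. A floor just below the octile distance gives those that are essentially at least as informed as the octile distance. We say there is *no floor* if $\underline h\equiv-\infty$.

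**Random costs.** The graph is arbitrary and $h_0=0$. All action costs are independent exponential variables of mean one, drawn once before the search.

## 5. Undoing a Trial

Consider a triangle $A,B,C$ with a goal adjacent to $C$ only. All costs are one and the agent starts in $A$. Table 1 traces LRTA*.

Table 1: The heuristic on arrival in each state. The agent's position is in bold.

| Moves | $h(A)$ | $h(B)$ | $h(C)$ |
|---|---|---|---|
| 0 | **0.2** | 0.5 | 0.9 |
| 1 | 1.5 | **0.5** | 0.9 |
| 2 | 1.5 | 1.9 | **0.9** |

The agent behaves like the blank of a sliding-tile puzzle. When it moves from $x$ to $y$, the value in $y$ slides into $x$ and gains $c(x,y)$. Only the first value, 0.2, is lost.

The moves can be read backwards. In $C$, the neighbor with the largest $h-c$ is $B$, so the agent came from $B$. In $B$, that neighbor is $A$, so the agent came from $A$ and the old value of $B$ was $1.5-1=0.5$. Figure 2 gives this procedure, which we call REWIND. It uses one local lookahead per step and no stack.

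Sliding preserves volume, and REWIND shows that different histories never merge. Learning therefore cannot push a large set of initial heuristics into a small set of learned ones. If few heuristics have unusually high values, the agent must usually reach the goal before its values become unusually high.

## 6. Theoretical Results

Let $\Gamma$ be the countable additive group generated by the action costs. Call $h_0$ *generic* if $h_0(x)-h_0(y)\notin\Gamma$ for all $x\in V$ and $y\in S\setminus\{x\}$. Almost every heuristic is generic.

**Lemma 6.1 (Sliding)** Suppose $x_k\in V$. There are a bijection $\pi:V\setminus\{x_k\}\to V\setminus\{s_0\}$ and numbers $q(y)\in\Gamma$, depending only on $x_0,\dots,x_k$, such that
$$h_k(y)=h_0(\pi(y))+q(y)\qquad\text{for all }y\in V\setminus\{x_k\}.$$
If $h_0$ is generic, every update is strictly positive, and ties occur only between goals.

**Theorem 6.1 (Reversibility)** Let $h_0\in K$ be generic, let $x_k\in V$, and let $f$ agree with $h_k$ outside $x_k$. Then REWIND$(f,x_k,h_0(s_0))$ outputs $x_{k-1},\dots,x_0$ and ends with $f=h_0$.

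A probability density $\rho$ on $K$ is *monotone* if $\rho(h)\le\rho(h')$ whenever $h,h'\in K$ and $h\le h'$. In words, better-informed heuristics are no less likely. We write $z^+=\max(z,0)$.

**Theorem 6.2 (Learning is bounded by fluctuation)** Let $h_0$ have a monotone density. Fix $v\in V$ and put $Y=h_0(s_0)+h_0(v)$. For every real $a$ and every $\lambda\ge0$,
$$\mathbb E(\Delta(v)-\lambda)^+\le\mathbb E\big(|Y-a|-\lambda/2\big)^+.$$
In particular, $\mathbb E\,\Delta(v)\le\mathbb E|Y-a|$.

The error $h^*-h_0$, on which the worst-case analysis rests, does not appear here. Equality holds when $n=1$, $h_0$ is uniform and $a=\mathbb EY$.

For the next theorem, give edge $\{x,y\}$ the length $\big(\frac{c(x,y)+c(y,x)}2\big)^2$. Let $\sigma(v)^2$ be the distance from $v$ to $S_g$ under these lengths, and let $\sigma=\max_v\sigma(v)$.

**Theorem 6.3 (Random heuristic)** For every search space, every floor and every $t\ge0$,
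$$\mathbb E\,\Delta(v)\le\sigma(s_0)+\sigma(v),\qquad \mathbb E\,\mathrm{cost}(\infty)\le h^*(s_0)+2n\sigma,$$
$$\Pr\big[\mathrm{cost}(\infty)\ge h^*(s_0)+tn\sigma\big]\le2e^{-t^2/32}.$$

With unit costs $\sigma=\sqrt D$, so the expected number of moves is at most $D+2n\sqrt D$. The heuristics that require $D+\epsilon nD$ moves form a fraction of at most $2e^{-\epsilon^2D/32}$.

Now let $R(v)$ be the effective resistance between $v$ and $S_g$ when each edge is a unit resistor, and let $R=\max_vR(v)$.

**Theorem 6.4 (Random costs)** For every graph,
$$\mathbb E\,\Delta(v)\le\sqrt{R(s_0)/2}+\sqrt{R(v)/2},\qquad \mathbb E\,\mathrm{cost}(\infty)\le n\sqrt{2R}.$$

We always have $R\le D\le n$. It is standard that $R=O(\log n)$ on square grids, and that $R=O(1)$ on cubic grids and bounded-degree expanders (Chandra et al., 1996; Levin & Peres, 2017). On the last two families the expected cost is therefore $O(n)$.

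The *corridor* is the path $0,1,\dots,n$ with start $0$ and goal $n$.

**Theorem 6.5 (Tightness)**

(i) In the corridor with random costs, $\mathbb E\,\mathrm{cost}(\infty)=\Theta(n^{3/2})$.

(ii) There is a constant $C$ with the following property. For all $D\ge C$ and $n\ge CD\log D$, some unit-cost space with $n$ non-goal states and depth at most $D$ has $\mathbb E\,\mathrm{cost}(\infty)\ge n\sqrt D/C$ under a random heuristic with no floor.

The spaces in (ii) are built from chains of cycles, and we call them *necklaces*.

## 7. Influence of the Learning Quota

An agent that always backtracks cannot reach the goal until it has learned the true distance from its start. This removes the savings of Section 6.

**Theorem 7.1 (Full backtracking)** The bounds in Table 2 hold. In the grids, moves are parallel to the axes, and the start and goal are opposite corners.

Table 2: Expected first-trial cost.

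| Domain | Input | $T=\infty$ | $T=0$ |
|---|---|---|---|
| necklace | random heuristic, no floor | $\Theta(n\sqrt D)$ | $\Omega(nD)$ |
| corridor | random costs | $\Theta(n^{3/2})$ | $\Omega(n^2)$ |
| square grid | random costs | $O(n\sqrt{\log n})$ | $\Omega(n^{3/2})$ |
| cubic grid | random costs | $O(n)$ | $\Omega(n^{4/3})$ |

One might expect intermediate quotas to give intermediate exponents. In the corridor, the exponent jumps instead.

**Theorem 7.2 (Threshold)** Consider the corridor with random costs and a quota $T=T(n)$.

(i) If $T/n^{3/2}\to\infty$, then $\mathrm{cost}(T)=\mathrm{cost}(\infty)$ with probability tending to one.

(ii) If $T/n^{3/2}\to0$, then $\mathrm{cost}(T)\ge n^2/9$ with probability tending to one.

## 8. Summary and Future Research

The first trial of LRTA* can be run backwards from its heuristic table. As a consequence, its average cost is governed by the fluctuation of the heuristic, and the factor $D$ of the worst case becomes $\sqrt D$. Backtracking can restore the full factor.

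These results do not cover a fixed heuristic with fixed costs, which is the setting of the routing experiment in Section 1. Nor is Theorem 6.3 a method for unknown terrain, since sampling from $K$ requires the map. It remains open whether the bounds extend to other cost distributions or to deeper lookahead, and whether the factor $\sqrt{\log n}$ on the square grid is necessary.

## Appendix A. Detailed Pseudocode

```
LRTS(1, 1, T)
1  x ← s0;  u ← 0;  path ← empty
2  while x is not a goal do
3     y ← neighbor minimizing c(x,y) + h(y)   [fixed tie-breaking]
4     u ← u + c(x,y) + h(y) − h(x);  h(x) ← c(x,y) + h(y)
5     if u ≤ T then push x onto path;  move to y
6     else u ← T;  move to pop(path)   [stay if path is empty]
```

Figure 1: One trial with a consistent heuristic, following Figure 11 of Bulitko and Lee (2006). The version in their appendix lets later updates use leftover quota. The two versions agree for $T\in\{0,\infty\}$, and Theorem 7.2(ii) is proved for the one shown.

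```
REWIND(f, x, b)
1  loop
2     p ← neighbor maximizing f(p) − c(p,x);  μ ← f(p) − c(p,x)
3     if x = s0 and μ ≤ b then f(x) ← b;  stop
4     f(x) ← μ;  x ← p;  output p
```

Figure 2: Undoing the moves and the learning of LRTA*.

## Appendix B. Theorem Proofs

**Proof of Lemma 6.1.** For $k=0$, take the identity and $q=0$. A move changes the table only by setting $h_{k+1}(x_k)=h_k(x_{k+1})+c(x_k,x_{k+1})$. So we hand the label $\pi(x_{k+1})$ to $x_k$ and add the action cost to its constant. This proves the formula by induction. For generic $h_0$ it implies
$$h_k(y)-h_k(y')\notin\Gamma\quad\text{for distinct }y,y'\ne x_k\text{ that are not both goals}. \tag{B.1}$$
This excludes the ties.

The first update is positive by genericity. For $k\ge1$ we have
$$h_k(x_k)=h_k(x_{k-1})-c(x_{k-1},x_k). \tag{B.2}$$
A zero update would thus give $h_k(x_{k+1})-h_k(x_{k-1})\in\Gamma$, and hence $x_{k+1}=x_{k-1}$ by (B.1). But then the update equals $c(x_{k-1},x_k)+c(x_k,x_{k-1})>0$. $\square$

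**Proof of Theorem 6.1.** We use induction on $k$. Line 2 does not read $f(x_k)$, so consistency of $h_k$ gives $\mu\le h_k(x_k)$. If $k=0$, line 3 therefore stops with $f=h_0$.

Let $k\ge1$. By (B.2), $\mu=h_k(x_k)$ and the maximum is attained at $x_{k-1}$. By (B.1) it is attained nowhere else. Line 3 does not stop, because $x_k=s_0$ would imply $\mu\ge h_1(s_0)>h_0(s_0)$. After line 4 we have $x=x_{k-1}$ and $f=h_k$, which agrees with $h_{k-1}$ outside $x_{k-1}$. $\square$

**Proof of Theorem 6.2.** Let $\Omega$ be the set of pairs $(h_0,z)\in\mathbb R^{n+1}$ such that $h_0\in K$ is generic and, for some $k$,
$$x_k=v\quad\text{and}\quad h_k(v)<z<h_{k+1}(v).$$
This $k$ is unique. Let $f$ be $h_k$ with its value at $v$ replaced by $z$. Then $f\in K$ by convexity, and $f\ge h_0$. Define
$$\Phi(h_0,z)=(b,f),\qquad\text{where }b=h_0(s_0).$$

The map $\Phi$ is injective, since REWIND$(f,v,b)$ recovers $h_0$ and since $z=f(v)$. Split $\Omega$ into countably many measurable pieces according to the sequence $x_0,\dots,x_k$. By Lemma 6.1, on each piece $\Phi$ is a permutation of coordinates followed by a translation. Hence $\Phi$ preserves Lebesgue measure.

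Fix a real $\beta$. Let $J$ be the length of the set of $z\in(h_0(v),h_0(v)+\Delta(v))$ with $h_0(s_0)+z>\beta$. We change variables by $\Phi$ and use $\rho(h_0)\le\rho(f)$ and $b\le f(s_0)$:
$$\begin{aligned}\mathbb EJ&=\int_\Omega\rho(h_0)\,\mathbf 1[h_0(s_0)+z>\beta]\,dh_0\,dz\\&\le\int_K\rho(f)\int_{\mathbb R}\mathbf 1[\beta-f(v)<b\le f(s_0)]\,db\,df=\mathbb E(Y-\beta)^+.\end{aligned}$$

The rest of the interval has length at most $(\beta-Y)^+$, so $\Delta(v)\le(\beta-Y)^++J$. Taking $\beta=a+\lambda/2$ gives
$$\mathbb E(\Delta(v)-\lambda)^+\le\mathbb E(a-\lambda/2-Y)^++\mathbb E(Y-a-\lambda/2)^+.$$
The right side equals $\mathbb E(|Y-a|-\lambda/2)^+$. $\square$

**Lemma B.1** For a random heuristic with any floor, $\mathrm{Var}\,h_0(v)\le\sigma(v)^2$. Moreover, $\mathbb Ee^{\theta(h_0(v)-\mathbb Eh_0(v))}\le e^{\theta^2\sigma(v)^2/2}$ for all real $\theta$.

**Proof.** Write $\wedge$ and $\vee$ for the pointwise minimum and maximum. We use the following case of Preston's (1974) theorem. Let $A,B\subset\mathbb R^j$ be bounded sets of positive volume such that $f\in A$ and $g\in B$ imply $f\wedge g\in A$ and $f\vee g\in B$. Then the average of each coordinate over $A$ is at most its average over $B$.

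Take a simple path $y_0,\dots,y_l=v$ attaining $\sigma(v)^2$, whose only goal is $y_0$. Let $w_i=c(y_{i-1},y_i)+c(y_i,y_{i-1})$. Reveal $h_0(y_1),\dots,h_0(y_l)$ in order, and consider the martingale of conditional means of $h_0(v)$.

Fix $i<l$ and the values revealed before step $i$. Let $A_z$ consist of the permitted heuristics that have these values and have $h(y_i)=z$. When $A_z$ has positive volume in the unrevealed coordinates, let $M(z)$ be the average of $h(v)$ over it.

Take two such values $z$ and $z'=z+\delta>z$, with $f\in A_z$ and $f'\in A_{z'}$. The consistency inequalities are preserved by $\wedge$, by $\vee$, and by adding a constant on all of $S$. Checking the floor, the goals and the revealed values, we find
$$f\wedge f'\in A_z,\quad f\vee f'\in A_{z'},\quad f'\wedge(f+\delta)\in A_{z'},\quad (f'-\delta)\vee f\in A_z.$$
Applying Preston's theorem to $(A_z,A_{z'})$ and to $(A_{z'},A_z+\delta)$ gives $M(z)\le M(z')\le M(z)+\delta$.

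Given $h_0(y_{i-1})$, the value $z$ lies in an interval of length $w_i$. So, given the past, the $i$-th martingale increment lies in an interval of length $w_i$. For $i=l$ this is immediate. Since $\sum_iw_i^2/4=\sigma(v)^2$, the first claim follows by adding variances and the second from Hoeffding's lemma. $\square$

**Proof of Theorem 6.3.** The uniform density above a floor is monotone. Apply Theorem 6.2 with $a=\mathbb EY$. Lemma B.1 gives $\mathbb E|Y-a|\le\sigma(s_0)+\sigma(v)$. Together with (3.1), this proves both bounds on expectations.

For $\theta>0$ and $x\ge0$ we have
$$e^{\theta x}-1=\theta x+\int_0^\infty\theta^2e^{\theta\lambda}(x-\lambda)^+\,d\lambda.$$
Theorem 6.2 therefore gives $\mathbb Ee^{\theta\Delta(v)}-1\le\frac12\big(\mathbb Ee^{2\theta|Y-a|}-1\big)$. By Lemma B.1 and the Cauchy–Schwarz inequality, $\mathbb Ee^{\pm2\theta(Y-a)}\le e^{8\theta^2\sigma^2}$. Hence $\mathbb Ee^{\theta\Delta(v)}\le2e^{8\theta^2\sigma^2}$. By convexity the same bound holds for $\mathbb Ee^{\theta\Lambda/n}$. Markov's inequality with $\theta=t/(16\sigma)$ gives the tail bound. $\square$

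**Proof of Theorem 6.4.** For a heuristic $\varphi$, put $\nabla\varphi(x,y)=\varphi(y)-\varphi(x)$. Decompose the cost vector uniquely as $c=\bar c+\nabla\varphi$, with $\bar c$ orthogonal to the range of $\nabla$.

Actions come in opposite pairs, so the entries of $\nabla\varphi$ sum to zero. The density of $c$ is thus $e^{-\sum\bar c}$ on the set $c\ge0$. Given $\bar c$, the vector $\varphi$ is therefore uniform on $\{\varphi:\bar c+\nabla\varphi\ge0\}$.

Fix an interior point $\varphi^\circ$ of this polytope. The costs $\bar c+\nabla\varphi^\circ$ are positive, and $\varphi-\varphi^\circ$ is a uniform consistent heuristic for them. Its slacks equal $c$, as do those of the zero heuristic under the original costs. The moves and update sizes of LRTA* depend only on the slacks. Applying Theorem 6.2 with $a=-\varphi^\circ(s_0)-\varphi^\circ(v)$ and averaging over $\bar c$ gives
$$\mathbb E\,\Delta(v)\le\mathbb E|\varphi(s_0)+\varphi(v)|.$$

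Let $L$ be the graph Laplacian with the goal rows and columns deleted, so that $R(v)=(L^{-1})_{vv}$. We have $\nabla^\top\nabla=2L$, and so $\varphi=(2L)^{-1}\nabla^\top c$. The vector $c$ has identity covariance, and its mean is annihilated by $\nabla^\top$. Hence $\varphi$ has mean zero and covariance $(2L)^{-1}$. It follows that $\mathbb E|\varphi(v)|\le\sqrt{R(v)/2}$, and (3.1) completes the proof. $\square$

**Lemma B.2** Let $0<\epsilon<1$, and let $Z_0=\epsilon\sqrt m,Z_1,\dots,Z_m$ be a nonnegative martingale. Suppose $|Z_{i+1}-Z_i|\le w_i$, where $\mathbb Ew_i^4\le B$. Suppose also that, whenever $0<Z_i<\sqrt m$,
$$\mathrm{Var}(Z_{i+1}\mid\text{past})+\Pr[Z_{i+1}=0\mid\text{past}]\ge\kappa>0. \tag{B.3}$$
Then, with probability at least $1-C(\epsilon+1/m)$, we have both $Z_m=0$ and $\sum_iZ_i\ge\epsilon^4m^{3/2}/2$. Here $C$ depends only on $B$ and $\kappa$.

**Proof.** Let $N$ be the first $i$ with $Z_i\notin(0,\sqrt m)$, or $m$ if there is none. By (B.3), the quantity $Z_i^2+\mathbf 1[Z_i=0]$ gains at least $\kappa$ in conditional mean at each step before $N$. Hence $\kappa\,\mathbb EN\le\mathbb EZ_N^2+1$.

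Put $W=\max_iw_i$, so that $Z_N\le\sqrt m+W$. Separating the cases $W\le\sqrt m$ and $W>\sqrt m$ gives
$$\mathbb EZ_N^2\le2\sqrt m\,\mathbb EZ_N+4\,\mathbb EW^4/m\le2\epsilon m+4B.$$
Zero is absorbing for a nonnegative martingale, so
$$\Pr[Z_m>0]\le\Pr[\max_iZ_i\ge\sqrt m]+\Pr[N=m]\le\epsilon+\frac{2\epsilon m+4B+1}{\kappa m}.$$
Finally, Kolmogorov's inequality shows that $Z_i\ge Z_0/2$ for all $i\le\epsilon^3m$, except with probability at most $4\epsilon\sqrt B$. $\square$

**Proof of Theorem 6.5.** Both constructions have a spine $0,1,2,\dots$ leading from the start to a single goal.

**Notation.** Treat the goal as an ordinary state, so that LRTA* runs forever, and regard each update as a continuous increase. By the summation behind (3.1), total learning tends to infinity. By consistency, so does the learning in each state. Stop when the learning in state $0$ reaches $\epsilon\sqrt m$, and let $Z_i$ be the learning in spine state $i$ at that moment. The agent is then in state $0$.

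**The corridor.** Let $m\le n$. Put $w_i=c(i,i+1)+c(i+1,i)$ and $\xi_i=c(i,i+1)/w_i$. These variables are all independent, $w_i$ has density $we^{-w}$, and $\xi_i$ is uniform on $(0,1)$.

The slack of $(i,i+1)$ is $0$ when the agent crosses to the right and $w_i$ when it returns. In between, $h(i)$ does not change. Each such excursion therefore adds exactly $w_i$ to $h(i+1)$, so $Z_{i+1}$ is a multiple of $w_i$. The final slack $w_i\xi_i+Z_{i+1}-Z_i$ lies in $[0,w_i]$. By induction on $i$, almost surely
$$Z_{i+1}=w_i\lceil Z_i/w_i-\xi_i\rceil.$$
This is unbiased random rounding, so $Z$ is a martingale with $|Z_{i+1}-Z_i|\le w_i$.

We check (B.3) at $Z_i=z$. If $z\le1$, then $\Pr[Z_{i+1}=0]=e^{-z}\ge1/e$. If $z\ge1$, the variance is $\mathbb E[w_i^2\psi(z/w_i)]$, where $\psi(x)=\{x\}(1-\{x\})$ and $\{x\}$ is the fractional part. Restrict to $2\le w_i\le4$ and substitute $x=z/w_i$. The variance is then at least a positive constant times
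$$\frac4z\int_{z/4}^{z/2}\psi(x)\,dx.$$
This function is positive and continuous on $[1,\infty)$ and tends to $1/6$, so it is bounded away from zero.

If $Z_m=0$, state $m$ has not been visited, and the run so far is part of the real trial. Lemma B.2 now gives
$$\Pr\big[\text{LRTA* learns at least }\epsilon^4m^{3/2}/2\text{ before visiting }m\big]\ge1-C(\epsilon+1/m). \tag{B.4}$$
Taking $m=n$ and a small fixed $\epsilon$ proves the lower bound in (i). Theorem 6.4 gives the upper bound.

**The necklace.** Let $m=\lfloor D/2\rfloor$ and $Q=\lceil C_1\log D\rceil$, where $C_1$ is a large constant. The goal is spine state $m$. Using new states, close each spine edge $\{i,i+1\}$ into a cycle of length $k_i$. The $k_i$ are independent and uniform among the primes in $[Q,2Q]$. Attach leaves to state $0$ until there are $n$ non-goal states. For large $C$, there are at least $n/2$ leaves and the depth is at most $D$.

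Since there is no floor, the slacks in different cycles are independent. The proof of Lemma 6.1 applies to the endless run as well, so almost surely there are no ties and every update is positive.

Fix a cycle, of length $k$, and call the direction of $(i,i+1)$ clockwise. Let $r_1,\dots,r_k$ be the initial clockwise slacks, starting with that action. They are uniform on $\{r\in[0,2]^k:\sum_jr_j=k\}$, and the opposite actions have slacks $2-r_j$. An excursion out of the cycle returns through the state by which it left, so we may ignore these excursions when following the cycle's slacks.

Suppose $r_1+r_k<2$. The agent first enters the cycle clockwise, after learning $r_1$ in state $i$. At each following state the way back has slack $2$, so the agent completes a lap. The clockwise slacks are then
$$(r_2,\dots,r_{k-1},\,r_k+r_1,\,0),$$
and the argument repeats. Laps thus begin when the learning in state $i$ meets the set
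$$P=\{r_1+\dots+r_j:1\le j\le k-1\}+k\mathbb Z.$$
On each lap, state $i+1$ learns the next gap of $P$. Write $P^+(z)$ and $P^-(z)$ for the nearest points of $P$ above and below $z$. Then
$$Z_{i+1}=P^+(Z_i)-P^+(0).$$

If $r_1+r_k>2$, all laps are counterclockwise. Define $P$ in the same way from the counterclockwise slacks. State $i+1$ now comes last in each lap and learns the preceding gap, so $Z_{i+1}=P^-(Z_i)-P^-(0)$.

Given $k$ and the direction, $P$ modulo $k$ is a uniform set of $k-1$ points on a circle of length $k$, conditioned on all gaps being less than $2$. This law is invariant under rotation. Hence $Z$ is a martingale, and its increments are at most $2$ in absolute value.

We check (B.3) at $Z_i=z$. By the local central limit theorem, the joint density of $(r_1,r_2,r_k)$ tends to the uniform density on $[0,2]^3$ as $k\to\infty$. For large $D$, the events
$$A=\{r_1>1,\ r_1+r_k<2\}\quad\text{and}\quad A'=\{\tfrac12\le r_1+r_2\le1,\ r_k<1\}$$
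therefore have probabilities bounded below by a positive constant, for every permitted $k$.

If $z\le1$, then $Z_{i+1}=0$ on $A$.

Let $1<z<\sqrt m$. The integer $\lfloor z\rfloor\lceil z\rceil\le D$ has at most $\log D/\log Q$ prime factors in $[Q,2Q]$. That interval contains $\Omega(Q/\log Q)$ primes. For large $C_1$, with probability at least $1/2$ the length $k$ divides neither $\lfloor z\rfloor$ nor $\lceil z\rceil$, and then $z\bmod k\in[1,k-1]$.

Condition on such a $k$ and on $r_3,\dots,r_k$, which determine whether $A'$ holds. On $A'$ the laps are clockwise and $P^+(z)$ is determined. However, $P^+(0)=r_1$ is still uniform on an interval of length at least $1/2$. The conditional variance of $Z_{i+1}$ is thus at least $1/48$, which proves (B.3).

By Lemma B.2, $\Pr[Z_m=0]\ge1/2$ for a small fixed $\epsilon$. On this event, state $0$ learns $\epsilon\sqrt m$ before the goal is visited. By consistency, each leaf learns at least $\epsilon\sqrt m-2$. Since $K=-K$, we have $\mathbb Eh_0=0$, so (3.1) gives $\mathbb E\,\mathrm{cost}(\infty)\ge n(\epsilon\sqrt m-2)/4$. Some fixed choice of the $k_i$ attains at least this average. $\square$

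**Lemma B.3** Suppose $u=T$ at some moment of a trial of LRTS, and call the forward moves made afterwards *late*.

(i) At the start of each later iteration, and at the end of the trial, the late moves not yet undone form a simple path of zero-slack actions ending in the current state.

(ii) The cost of the trial is at least the total size of the updates that are followed by a backtracking move.

**Proof.** A late move follows an update of size zero and uses an action of zero slack. The heuristic strictly decreases along such actions, so the path is simple. A positive update therefore changes the slack of only the last action on the path, and that action is immediately undone. This proves (i) by induction.

Suppose an update in $x$ is followed by undoing the move $(p,x)$. By consistency, the update has size at most
$$c(x,p)+h(p)-h(x)\le c(x,p)+c(p,x).$$
This is the cost of making the move and undoing it. Different updates undo different moves, which proves (ii). $\square$

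**Proof of Theorem 7.1.** The column $T=\infty$ follows from Theorems 6.3–6.5.

For $T=0$ we use a standard lower bound on learning (cf. Sturtevant, Bulitko, & Björnsson, 2010). Every forward move is late, so the trial ends with $h(s_0)=h^*(s_0)$ by Lemma B.3(i). Consistency gives $h(v)\ge h^*(s_0)-\mathrm{dist}(s_0,v)$. Every positive update outside $s_0$ is followed by a backtracking move. Lemma B.3(ii) and Jensen's inequality then give
$$\mathbb E\,\mathrm{cost}(0)\ge\sum_{v\in V\setminus\{s_0\}}\big(\mathbb Eh^*(s_0)-\mathbb E\,\mathrm{dist}(s_0,v)-\mathbb Eh_0(v)\big)^+.$$
In the necklace, each leaf contributes $m-1$. In the corridor, state $i\ge1$ contributes $n-i$.

In a grid of side $\ell$, a cheapest route to the goal begins with one of at most $6^\ell$ simple paths of $\ell$ actions. Each such path costs at most $\ell/20$ with probability at most $(\ell/20)^\ell/\ell!\le(e/20)^\ell$. Since $6e<20$, we get $\mathbb Eh^*(s_0)\ge(1-o(1))\ell/20$. Every state within $\ell/40$ actions of $s_0$ has expected distance at most $\ell/40$ from it. There are $\Omega(n)$ such states, so the sum is $\Omega(n\ell)$. $\square$

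**Proof of Theorem 7.2.** LRTS follows LRTA* until the total learning exceeds $T$. Theorem 6.4 gives $\mathbb E\Lambda\le\sqrt2\,n^{3/2}$, so (i) follows from Markov's inequality.

For (ii), let $m=\lfloor n/2\rfloor$. Since $\epsilon$ in (B.4) is arbitrary, with probability tending to one the quota is exceeded before state $m$ is visited. Assume that this happens.

The final path of Lemma B.3(i) begins in a state that had been visited by the time the quota was exceeded, and hence to the left of $m$. It ends in $n$. The trial therefore ends with $h(i)=h^*(i)$ for all $i\ge m$. Every positive update in these states is followed by a backtracking move, so Lemma B.3(ii) gives
$$\mathrm{cost}(T)\ge\sum_{i=m}^{n-1}h^*(i)=\sum_{j=m}^{n-1}(j-m+1)\,c(j,j+1).$$
The last sum has mean at least $n^2/8$ and variance $O(n^3)$. Chebyshev's inequality completes the proof. $\square$
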